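\documentclass[aps,prl,preprint,groupedaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\trc}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Bulk Eigenvectors in Total Variation for Correlated Gaussian Matrices with a GOE Component}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, in total variation, the law of a whole bulk eigenvector of an $N\times N$ real symmetric Gaussian matrix $H$ whose covariance dominates a fixed multiple of the GOE covariance. We assume upper bounds on the size of the mean and covariance, but no spatial decay of correlations. The eigenvector with eigenvalue $E$ then has, asymptotically, a density on the sphere proportional to the density of $(H-E)\psi$ at the origin. If the mean is bounded and the covariance is also at most a fixed multiple of the GOE covariance, any $o(N)$ components of any fixed number of bulk eigenvectors are jointly Gaussian in total variation, and each whole eigenvector is contiguous to a normalized Gaussian vector. The range $o(N)$ is optimal. For matrices with temporally correlated rows, the first result holds for AR(1) correlations and for every power law $(1+t)^{-\gamma}$, $\gamma>0$. The second holds for AR(1) correlations and for $\gamma>1$.
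\end{abstract}
\maketitle

\section{I. Introduction}

Random matrix theory predicts universal behavior for eigenvectors as well as for eigenvalues. In Berry's random wave picture \cite{Berry}, a delocalized eigenvector is a sample of a Gaussian field. For the Gaussian orthogonal ensemble (GOE) this holds in a strong sense. An eigenvector is uniform on the sphere, and by a theorem of Diaconis and Freedman \cite{DF} any $o(N)$ of its components are Gaussian in total variation. The reason is rotation invariance, which a general mean or correlations between the entries destroy.

Hisakado and Kaneko \cite{HK} ask what remains of GOE behavior when the rows of a symmetric matrix are independent Gaussian time series, with covariance $\rho^t$ or $(1+t)^{-\gamma}$. They show that the fourth spectral moment diverges for $\gamma\le1/2$, and that the flatness hypothesis of the matrix Dyson equation (MDE) framework \cite{EKS,AEKS} fails for $\gamma\le1$. Their simulations of the top eigenvector show no localization at either threshold. This suggests looking for a description of eigenvectors that does not depend on decay of correlations. We give one in the bulk of the spectrum.

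For Wigner matrices, Gaussian limits of finitely many eigenvector components were proved in \cite{KY,TaoVu,BY,MY}, and optimal delocalization in \cite{BL}. The closest results to ours concern deformed ensembles. Truong and Ossipov \cite{TO} treat the deformed unitary ensemble, Benigni \cite{Ben} proves Gaussian limits of components for diagonal deformations, and Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{CEHK} prove eigenstate thermalization, up to factors $N^\epsilon$, and Gaussian fluctuations of quadratic forms for bounded deformations. For correlated entries, delocalization is proved in \cite{EKS,AEKS} under decay assumptions, and quantum unique ergodicity for Gaussian band matrices is studied in \cite{GR}. Most of these works allow non-Gaussian entries, which we do not. They describe particular statistics of an eigenvector. To our knowledge, the law of the whole vector had not been identified in total variation even for a general deformed GOE.

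We consider Gaussian matrices that contain an independent GOE component of fixed size. Theorem~\ref{thm:law} gives an explicit density on the sphere that approximates the law of a bulk eigenvector, with an error controlled by two norms of the covariance. Theorem~\ref{thm:wave} extends the Diaconis--Freedman theorem to every such matrix with bounded mean and with covariance comparable to that of the GOE. It also shows that events which are unlikely for the Gaussian wave are unlikely for the eigenvector. Estimates without $N^\epsilon$ losses follow for quadratic forms of any rank, for the inverse participation ratio and for the largest component. Theorem~\ref{thm:law} covers the ensembles of \cite{HK} for all $|\rho|<1$ and all $\gamma>0$, and Theorem~\ref{thm:wave} covers $|\rho|<1$ and $\gamma>1$.

The proofs use neither an optimal local law nor Dyson Brownian motion. They start from the change of variables that separates an eigenpair from the rest of the matrix. It appears in \cite{EdKS}, and was used for non-Hermitian matrices with a Gaussian component in \cite{MO} and, for their eigenvectors, in \cite{DYYY}. It writes the eigenvector density as an explicit weight times an expected absolute determinant. We show that the weight is $L^p$-bounded relative to a Gaussian law and that the determinant factor is almost constant. Correlations are then handled with Talagrand's inequality \cite{Tal} and the Stein kernel estimate of Ledoux, Nourdin and Peccati \cite{LNP}.

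Section II defines the ensemble and states the theorems. Section III treats the deformed GOE, and Section IV general covariances. Section V applies the results to temporally correlated rows, and Section VI concludes. Two appendices concern the self-consistent equation.

\section{II. The Ensemble and the Main Theorems}

\subsection{A. Full Gaussian Matrices}

We write $\av B=N^{-1}\trc B$, $\|B\|$ for the operator norm and $\|B\|_F$ for the Frobenius norm. The compression of $B$ to a subspace $\mathcal U$ is $B_{\mathcal U}$, and $d\psi$ is the uniform probability on the unit sphere. The GOE matrix $W$ has $\EE W_{ij}^2=(1+\delta_{ij})/N$.

\begin{definition}[Full Gaussian matrix]
A real symmetric $N\times N$ matrix $H$ with jointly Gaussian entries is full if $\var\trc(BH)\ge\frac2N\|B\|_F^2$ for all real symmetric $B$. Equivalently, $H=\Lambda+W$ in law, with $\Lambda$ Gaussian and independent of $W$. We set
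\[
A=\EE H,\qquad v^2=\sup_{\|B\|_F\le1}\var\trc(BH),\qquad w^2=\sup_{\|B\|\le1}\var\trc(BH),
\]
the suprema being over real symmetric $B$. Note that $w^2\le Nv^2$.
\end{definition}

This is Assumption (F) of \cite{AEKS}, with the constant fixed by rescaling $H$. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $H$, and $u_1,\dots,u_N$ unit eigenvectors with independent uniform signs.

\begin{definition}[Bulk and wave covariance]
Fix $\kappa>0$ and put $g(\zeta)=\EE\av{(\Lambda-\zeta)^{-1}}$. The bulk $\mathcal B$ is the set of $E\in\RR$ for which $\omega=g(E+\omega)$ has a solution $\omega=\omega(E)$ with $\im\omega\ge\kappa$. For $E\in\mathcal B$ let
\[
V(E)=\EE\,|\Lambda-E-\omega(E)|^{-2},\qquad\text{so that }\av{V(E)}=1 .
\]
\end{definition}

\begin{remark}\label{rem:bulk}
These are the usual objects; Appendix B proves the following. If $v\to0$ and $\EE\av{H^2}$ is bounded, then $\mathcal B$ contains all but an expected fraction $O(\kappa^{2/3})+o(1)$ of the eigenvalues. In the setting of Theorem~\ref{thm:wave}, let $M(E)$ solve the MDE and suppose $\im\av{M(E)}\ge2\kappa$. Then $E\in\mathcal B$ for large $N$, and $V(E)=\im M(E)/\av{\im M(E)}+O(1/N)$ in operator norm.
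\end{remark}

\subsection{B. The Law of an Eigenvector}

For a unit vector $\psi$ let $\Gamma(\psi)=N\operatorname{Cov}(H\psi)$. Define a probability measure on the sphere by
\begin{equation}\label{eq:nu}
\nu_E(d\psi)\;\propto\;\det\Gamma(\psi)^{-1/2}\exp\Big(-\frac N2\,\psi^T(A-E)\,\Gamma(\psi)^{-1}(A-E)\psi\Big)\,d\psi .
\end{equation}
Up to a constant, the weight is the density of $(H-E)\psi$ at the origin.

\begin{theorem}[Law of a bulk eigenvector]\label{thm:law}
Let $H$ be full, with $\EE\av{H^2}\le K$. There is $C=C(\kappa,K)$ such that, for every $j$,
\[
\EE\Big[\mathbf 1_{\lambda_j\in\mathcal B}\;\TV\big(\law(u_j\mid\lambda_j),\,\nu_{\lambda_j}\big)\Big]\le C\Big(N^{-1/10}+v\big(w+\sqrt{\log N}\big)\Big).
\]
\end{theorem}

\subsection{C. Random Waves}

\begin{theorem}[Gaussian structure]\label{thm:wave}
Let $H$ be full, with $\|A\|\le K$ and $v^2\le K/N$.
\begin{enumerate}
\item[(a)] Fix $r$. Let $j_1<\dots<j_r$, and let $\mathcal A$ be the event that all $\lambda_{j_\ell}$ lie in $\mathcal B$. Let $\Pi$ be a deterministic $k\times N$ matrix with orthonormal rows. On $\mathcal A$ put
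\[
y_\ell=\big(\Pi V(\lambda_{j_\ell})\Pi^T\big)^{-1/2}\sqrt N\,\Pi u_{j_\ell}.
\]
If $\xi$ is standard Gaussian in $\RR^{kr}$, then for every Borel set $\mathcal E$, with $C=C(\kappa,K,r)$,
\[
\big|\PP\big(\mathcal A,\ (y_1,\dots,y_r)\in\mathcal E\big)-\PP(\mathcal A)\,\PP(\xi\in\mathcal E)\big|\le C\big(\sqrt{k/N}+N^{-1/10}\big).
\]
\item[(b)] Let $x_E\sim\mathcal N(0,V(E))$, and let $\mathcal E_N(E)$ be a measurable family of subsets of the sphere with $\sup_{E\in\mathcal B}\PP\big(x_E/|x_E|\in\mathcal E_N(E)\big)\to0$. Then
\[
\max_j\PP\big(\lambda_j\in\mathcal B,\ u_j\in\mathcal E_N(\lambda_j)\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
Part (a) cannot hold with a vanishing error when $k/N$ has a positive limit. For the GOE, $N|\Pi u_j|^2$ is asymptotically normal with variance $2k(1-k/N)+o(N)$, whereas the Gaussian value is $2k$.
\end{remark}

\begin{corollary}\label{cor:obs}
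In the setting of Theorem~\ref{thm:wave}, let $j=j_N$ and $B=B_N$ be deterministic, and put $V=V(\lambda_j)$. On the event $\lambda_j\in\mathcal B$,
\begin{align*}
u_j^TBu_j&=\av{VB}+O_{\PP}(\|B\|_F/N),\\
N\sum_iu_j(i)^4&=\frac3N\sum_iV_{ii}^2+O_{\PP}(N^{-1/2}),\\
\max_iNu_j(i)^2/V_{ii}&=2\log N-\log\log N+O_{\PP}(1).
\end{align*}
Here $O_\PP(\epsilon)$ denotes $\epsilon$ times a tight sequence.
\end{corollary}

\subsection{D. Gaussian Inequalities}

We use the concentration, logarithmic Sobolev and Poincar\'e inequalities for a standard Gaussian vector, including the form $\EE|f-\EE f|\le C\,\EE|\nabla f|$ \cite{BGL}. We also use the following dimension-free facts, where $\KL$ is relative entropy.
\begin{enumerate}
\item[(G1)] A law $\mu'$ can be coupled to the standard Gaussian law $\mu$ so that the mean squared distance is at most $2\KL(\mu'|\mu)$ \cite{Tal}.
\item[(G2)] A polynomial $Q$ of degree at most $d$ in Gaussian variables satisfies $\|Q\|_2\le3^d\|Q\|_1$, and $\|Q\|_q\le(q-1)^{d/2}\|Q\|_2$ for $q\ge2$, by hypercontractivity. If $d\le2$ and $Q\ne0$, then $\PP(|Q|\le t\|Q\|_2)\le C\sqrt t$ \cite{CW}.
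\item[(G3)] $\TV\big(\mathcal N(0,V_1),\mathcal N(0,V_2)\big)\le C\|V_1^{-1/2}V_2V_1^{-1/2}-1\|_F$, by Pinsker's inequality.
\end{enumerate}
In all proofs $N$ is assumed large.

\section{III. The Deformed GOE}

\subsection{A. Comparison with a Gaussian Vector}

For a deterministic real symmetric $X$ put
\[
\Phi_X(\psi)=\exp\Big(-\frac N2|X\psi|^2+\frac N4(\psi^TX\psi)^2\Big),\qquad Z(X)=\int\Phi_X\,d\psi,\qquad\pi_X=\frac{\Phi_X\,d\psi}{Z(X)} .
\]
The vector $W\psi$ has covariance $(1+\psi\psi^T)/N$. Hence $\Phi_X(\psi)$ is the density of $(X+W)\psi$ at the origin, up to a factor depending only on $N$.

\begin{definition}[Regular matrix]
Fix $b_0>0$. We call $X$ regular if $\av{(X-\omega)^{-1}}=\omega$ for some $\omega=a+\ii b$ with $b\ge b_0$. We then set $D=|X-\omega|^{-1}$.
\end{definition}

In this section constants depend only on $b_0$ and $r$. No bound on $\|X\|$ is assumed. A regular $X$ satisfies
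\begin{equation}\label{eq:reg}
\av{D^2}=1,\quad\av{(X-a)D^2}=a,\quad|\omega|\le1,\quad\|D\|\le1/b,\quad\|(X-a)D\|\le1 .
\end{equation}
Let $\xi$ be standard Gaussian in $\RR^N$ and put $\psi=D\xi/|D\xi|$. Write $O_*(\epsilon)$ for a function of $\xi$ whose $L^q$ norm is at most $C_q\epsilon$, for each fixed $q$ and large $N$. By \eqref{eq:reg}, at least $b^2N/2$ eigenvalues of $D^2$ exceed $1/2$. Thus $|D\xi|^2/N$ has bounded negative moments, and $N/|D\xi|^2=1+O_*(N^{-1/2})$. Since $|\trc B|\le\sqrt N\|B\|_F$, every matrix $B$ satisfies
\begin{equation}\label{eq:quad}
N\,\xi^TB\xi/|D\xi|^2=\trc B+O_*(\|B\|_F).
\end{equation}
In particular, by \eqref{eq:reg},
\begin{equation}\label{eq:RY}
R:=|D^{-1}\psi|^2=1+O_*(N^{-1/2}),\qquad Y:=\psi^TX\psi-2a=O_*(N^{-1/2}).
\end{equation}
Put $\chi=(Re^{1-R})^{N/2}$, so that $\chi\le1$.

\begin{lemma}[Bounded likelihood ratio]\label{lem:Lp}
Let $X$ be regular. The density of $\pi_X$ with respect to the law of $D\xi/|D\xi|$ is $\varphi=c_X\,\chi\,e^{NY^2/4}$, with $c_X\le C$. There is $p=p(b_0)>1$ such that $\EE[\chi e^{pNY^2/4}]\le C$. In particular $\EE\varphi^p\le C$.
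\end{lemma}

\begin{proof}
The law of $D\xi/|D\xi|$ is $(\det D)^{-1}R^{-N/2}d\psi$. On the sphere $|X\psi|^2=R+2a\,\psi^TX\psi-|\omega|^2$, so $\Phi_X$ is proportional to $e^{-NR/2+NY^2/4}$. This gives the form of $\varphi$. By \eqref{eq:RY} we have $\EE\chi\ge c$, and hence $c_X\le C$.

Diagonalize $X$, and let $x_i$ be the eigenvalues of $X-a$. For real $s$ put
\[
t_i=sx_iD_i^2,\qquad\beta_i=1-2t_i+\tfrac43t_i^2>0,\qquad R_s=\sum_i\beta_i\psi_i^2/D_i^2 .
\]
Since $x_i^2D_i^2\le1$, we have $R_s\le R-2s(Y+a)+\frac43s^2$ on the sphere. We use $e^{1-R_s}\le1/R_s$ and the identity $\int(\psi^TB\psi)^{-N/2}d\psi=(\det B)^{-1/2}$ for $B>0$. They give
\[
\EE[\chi e^{NsY}]=\frac1{\det D}\int e^{\frac N2(1-R)+NsY}d\psi\le e^{-Nsa+\frac23Ns^2}\prod_i\beta_i^{-1/2}.
\]
The function $\log(1-2t+\frac43t^2)+2t+\frac23t^2$ vanishes at $0$ and has derivative $\frac{16}9t^3/(1-2t+\frac43t^2)$. It is therefore nonnegative, which means $\beta_i^{-1/2}\le e^{t_i+t_i^2/3}$. By \eqref{eq:reg},
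\[
\sum_it_i=Nsa,\qquad\sum_it_i^2=Ns^2\big(1-b^2\av{D^4}\big)\le Ns^2(1-b^2).
\]
Thus $\EE[\chi e^{NsY}]\le e^{N(1-b^2/3)s^2}$ for all $s$. Choose $p>1$ with $p(1-b_0^2/3)<1$ and average over $s\sim\mathcal N(0,p/2N)$. The left side becomes $\EE[\chi e^{pNY^2/4}]$, and the right side stays bounded.
\end{proof}

By H\"older's inequality, a quantity that is $O_*(\epsilon)$ has absolute mean at most $C\epsilon$ under the weight $\varphi$ as well.

\subsection{B. Three Properties of $\pi_X$}

\begin{lemma}[Dependence on $X$]\label{lem:deriv}
Let $X$ be regular and let $\partial_B$ be the derivative in a symmetric direction $B$. Then $\int|\partial_B(\Phi_X/Z(X))|\,d\psi\le C\|B\|_F$, and $\|\nabla\log Z(X)\|\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:reg}--\eqref{eq:RY},
\[
\partial_B\log\Phi_X=-N\psi^TB(X-a)\psi+\tfrac N2Y\,\psi^TB\psi=-\trc[B(X-a)D^2]+O_*(\|B\|_F).
\]
The integral in the statement is the mean absolute deviation of this quantity under $\pi_X$. Its mean is $\partial_B\log Z$, which is bounded for $B=ee^T$ with $|e|=1$.
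\end{proof}

\begin{lemma}[Marginals]\label{lem:marg}
Let $X$ be regular and $\psi\sim\pi_X$. For every linear map $\Pi$ of rank $k$, the mean of $|\Pi\psi|^2$ is at most $C\|\Pi\|_F^2/N$, and
\[
\TV\big(\law(\sqrt N\,\Pi\psi),\ \mathcal N(0,\Pi D^2\Pi^T)\big)\le C\sqrt{k/N}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:quad}. For the second we may assume $k<N$. Split $\xi=\xi_1+\xi_2$, where $\xi_1$ is the orthogonal projection on the range of $D\Pi^T$. Then $\sqrt N\,\Pi\psi=\Pi D(s\xi_1)$ with $s=\sqrt N/|D\xi|$.

We first remove $\xi_1$ from the weight. Both $R$ and $Y$ have the form $\xi^TB\xi/|D\xi|^2$ with $\|B\|\le C$, so their gradients in $\xi_1$ are $O_*(\sqrt k/N)$. Hence
\[
\nabla_1\log\varphi=\tfrac N2(R^{-1}-1)\nabla_1R+\tfrac N2Y\,\nabla_1Y=O_*(\sqrt{k/N}).
\]
With $\varphi_2=\EE[\varphi\mid\xi_2]$, the $L^1$ Poincar\'e inequality gives $\EE|\varphi-\varphi_2|\le C\sqrt{k/N}$. Let $\mu$ be the Gaussian law weighted by $\varphi_2$. Under $\mu$ the vector $\xi_1$ is standard Gaussian, and $\EE\varphi_2^p\le C$.

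It remains to show that $\Theta(\xi)=s\xi_1+\xi_2$ almost preserves $\mu$. Let $\mathcal D=\{|D\xi_1|<|D\xi_2|/4\}$. For fixed $\xi_2$, the map $\Theta$ preserves rays in $\xi_1$ and is increasing along each of them inside $\mathcal D$. It is therefore injective on $\mathcal D$. Its Jacobian with respect to $\mu$ is
\[
J=s^k\,e^{-(s^2-1)|\xi_1|^2/2}\Big(1-\frac{(D\xi_1)^TD\xi}{|D\xi|^2}\Big).
\]
For every set $\mathcal E$ we have $\mu(\mathcal E)\ge\int_{\mathcal D\cap\Theta^{-1}\mathcal E}J\,d\mu$. Thus
\[
\TV(\Theta_*\mu,\mu)\le\mu(\mathcal D^c)+\int_{\mathcal D}|\log J|\,d\mu .
\]
The indicator of $\mathcal D^c$ is at most $5|D\xi_1|/|D\xi|=O_*(\sqrt{k/N})$. On $\mathcal D$, the same quantity bounds the absolute value of the logarithm of the last factor of $J$. The other two factors have logarithm
\[
\tfrac k2(\log s^2-s^2+1)-\tfrac12(s^2-1)(|\xi_1|^2-k)=O_*(\sqrt{k/N}).
\]
H\"older's inequality completes the proof.
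\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $X$ be regular. Let $\phi$ be an even Lipschitz function on the sphere with $|\nabla\phi(\psi)|\le CN^{2/5}|X\psi|$. Then there is a constant $m$ with $\int(e^{|\phi-m|}-1)\,d\pi_X\le C'N^{-1/10}$.
\end{lemma}

\begin{proof}
Integrating along the arc from $\psi$ to the nearer of $\pm\psi'$ gives
\begin{equation}\label{eq:arc}
|\phi(\psi)-\phi(\psi')|\le CN^{2/5}\big(|X\psi|+|X\psi'|\big)|\psi-\psi'| .
\end{equation}
Let $\mathcal O=\{|D\xi|\ge\sqrt N/2,\ |\xi|\le2\sqrt N\}$, so that $\PP(\mathcal O^c)\le e^{-cN}$. On $\mathcal O$ we have $|X\psi|\le\sqrt R+1\le5$, and $\xi\mapsto\psi$ is $CN^{-1/2}$-Lipschitz. Hence $\phi$ agrees on $\mathcal O$ with a $CN^{-1/10}$-Lipschitz function of $\xi\in\RR^N$. Let $m$ be the mean of that function. Gaussian concentration gives $\mathbf 1_{\mathcal O}(e^{|\phi-m|}-1)=O_*(N^{-1/10})$.

Off $\mathcal O$, compare with a point of $\mathcal O$ at which $|\phi-m|\le1$. Then \eqref{eq:arc} gives $|\phi-m|\le CN^{2/5}(1+\sqrt R)$. Since $\chi\le e^{-NR/6}$ for $R\ge4$, it follows that $\chi^{1-1/p}e^{|\phi-m|}\le e^{CN^{2/5}}$. The remaining factor $\chi^{1/p}e^{NY^2/4}$ of $\varphi$ is bounded in $L^p$. So $\mathcal O^c$ contributes at most $e^{CN^{2/5}-cN}$.
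\end{proof}

\subsection{C. The Determinant Factor Is Almost Constant}

Let $H=X+W$ and fix $j_1<\dots<j_r$ and $\ell\le r$. Let $\mathcal F_\ell$ be generated by $\lambda_{j_1},\dots,\lambda_{j_r}$ and by the eigenvectors $u_{j_m}$, $m\ne\ell$. Let $\mathcal U$ be the orthogonal complement of these eigenvectors, of dimension $N'=N-r+1$, and put
\[
X_\ell=\sqrt{N/N'}\,(X-\lambda_{j_\ell})_{\mathcal U}.
\]
We define $\pi_{X_\ell}$ on the unit sphere of $\mathcal U$, with $N'$ in place of $N$. For $r=1$ it is simply $\pi_{X-\lambda_{j_1}}$. If $X-\lambda_{j_\ell}$ is regular, then by interlacing and Lemma~\ref{lem:stab} so is $X_\ell$, with $b_0/2$ in place of $b_0$ and with $\omega$ changed by $O(1/N)$.

\begin{proposition}[Eigenvectors of the deformed GOE]\label{prop:goe}
Let $X$ be any real symmetric matrix, and $\mathcal R$ the event that $X-\lambda_{j_m}$ is regular for all $m\le r$. Then
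\[
\EE\big[\mathbf 1_{\mathcal R}\,\TV\big(\law(u_{j_\ell}\mid\mathcal F_\ell),\,\pi_{X_\ell}\big)\big]\le CN^{-1/10}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (the exact density).} Write a symmetric matrix as $\Psi\mathsf E\Psi^T+T$. Here $\mathsf E=\operatorname{diag}(E_1<\dots<E_r)$, the columns $\psi_1,\dots,\psi_r$ of $\Psi$ are orthonormal, and $T$ acts on $\Psi^\perp$. Weyl's integration formula, applied in dimensions $N$ and $N-r$, shows that the Jacobian is a constant times $\prod_{m<m'}(E_{m'}-E_m)\,|P(T)|$, where
\[
P(T)=\prod_{m=1}^r\det(T-E_m).
\]
The Gaussian exponent splits as
\[
\|H-X\|_F^2=\|T-X_{\Psi^\perp}\|_F^2+2\|X\Psi-\Psi\mathsf E\|_F^2-\|\Psi^TX\Psi-\mathsf E\|_F^2 .
\]
Let $\iota(T)\in\{0,\dots,N-r\}^r$ list the numbers of eigenvalues of $T$ below $E_1,\dots,E_r$. For $L$ in this set define
\[
h_L(\mathsf E,\Psi)=\EE\big[|P(T)|\,;\ \iota(T)=L\big],\qquad T=(X+W)_{\Psi^\perp}.
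\]
The eigenpairs with labels $j_1,\dots,j_r$ then have joint density $\Upsilon h_{L_0}$, where $L_0=(j_m-m)_m$. The factor $\Upsilon(\mathsf E,\Psi)$ does not depend on the labels, and as a function of $\psi_\ell$ it is proportional to the density of $\pi_{X_\ell}$. Moreover $\int\Upsilon h_L\le1$ for every $L$.

In Steps 2 and 3 we fix $\mathsf E$ with all $X-E_m$ regular, fix $\psi_m$ for $m\ne\ell$, and vary $\psi=\psi_\ell$.

\emph{Step 2 (the gradient).} We claim that
\begin{equation}\label{eq:grad}
|\nabla h_L|\le C|X_\ell\psi|\Big(N^{2/5}\sum_{|L'-L|_\infty\le1}h_{L'}+e^{-N}\sum_{L'}h_{L'}\Big).
\end{equation}
The function $|P(T)|\mathbf 1_{\iota(T)=L}$ is continuous and piecewise polynomial, because $P$ vanishes wherever $\iota$ changes. Let the symmetric matrix $\mathsf G$ be its expected gradient. Rotate $\psi$ towards a unit vector $e\in\Psi^\perp$, and rotate $\Psi^\perp$ with it. The law of the compression of $W$ is unchanged. The compression of $X$ has derivative $-(ey^T+ye^T)$, where $y$ is the projection of $X\psi$ on $\Psi^\perp$. Since $|y|\le|X_\ell\psi|$, we get $|\nabla h_L|\le2|X_\ell\psi|\,\|\mathsf G\|$.

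To bound $\|\mathsf G\|$, fix a unit vector $e\in\Psi^\perp$ and let $T'$ be the compression of $T$ to $e^\perp$. By Schur's formula, $\det(T-E_m)=Q_m\det(T'-E_m)$. Given $T'$, each $Q_m$ is a quadratic polynomial in the Gaussian vector $Te$, with
\begin{equation}\label{eq:Q}
\|Q_m\|_2^2\ge\var Q_m\ge\frac2N+\frac2{N^2}\|(T'-E_m)^{-1}\|_F^2 .
\end{equation}
The derivative of $Q_m$ in the direction $ee^T$ is $1$. Therefore
\[
|e^T\mathsf Ge|\le\sum_m\EE\big[|P(T)/Q_m|\,;\ \iota(T)=L\big].
\]
By (G2), the mean absolute value of a product of at most $r$ of the $Q_m$ is comparable to the product of their $L^2$ norms. The upper bound is H\"older's inequality, and the lower bound follows from the small-ball estimate and a union bound. Consequently
\begin{equation}\label{eq:cond}
\EE\big[|P(T)/Q_m|\ \big|\ T'\big]\le C\|Q_m\|_2^{-1}\,\EE\big[|P(T)|\ \big|\ T'\big].
\end{equation}
By interlacing, $\iota(T)=L$ implies $L-\iota(T')\in\{0,1\}^r$. This event depends only on $T'$, and it implies $|\iota(T)-L|_\infty\le1$.

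Let $\eta=N^{-1/5}$. Interlacing also gives
\[
\eta\,\|(T'-E_m)^{-1}\|_F^2\ge\im\trc(T'-E_m-\ii\eta)^{-1}\ge\im\trc(X+W-E_m-\ii\eta)^{-1}-C/\eta .
\]
By Lemma~\ref{lem:global} and \eqref{eq:Q}, the event $\mathcal G=\{\min_m\|Q_m\|_2\ge cN^{-2/5}\}$, which depends only on $T'$, satisfies $\PP(\mathcal G^c)\le e^{-cN^{6/5}}$. On $\mathcal G$, \eqref{eq:cond} produces the first term of \eqref{eq:grad}. On $\mathcal G^c$ we use $\|Q_m\|_2\ge N^{-1/2}$. Since $P$ has degree at most $rN$, Cauchy--Schwarz and (G2) bound this contribution by
\[
C\sqrt N\,\EE\big[|P(T)|;\mathcal G^c\big]\le C\sqrt N\,3^{rN}e^{-cN^{6/5}/2}\,\EE|P(T)|\le e^{-N}\sum_{L'}h_{L'} .
\]
This proves \eqref{eq:grad}.

\emph{Step 3 (conclusion).} Put $\bar h=\sum_L\alpha_Lh_L$ with $\alpha_L=2^{-|L-L_0|_\infty}+N^{-r}$. Neighboring weights differ by a factor at most $2$, and $\sum_L\alpha_L\le C$. By \eqref{eq:grad},
\[
|\nabla\bar h|+|\nabla h_{L_0}|\le CN^{2/5}|X_\ell\psi|\,\bar h .
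\]
So Lemma~\ref{lem:conc} applies to $\phi_1=\log\bar h$ and to $\phi_2=h_{L_0}/\bar h\in[0,1]$, and gives constants $m_1,m_2$. Write $\pi(\cdot)$ for the mean under $\pi_{X_\ell}$. We have $e^{m_1}\le2\pi(\bar h)$ and
\[
h_{L_0}-m_2e^{m_1}=\phi_2(e^{\phi_1}-e^{m_1})+e^{m_1}(\phi_2-m_2).
\]
Hence $\pi\big(|h_{L_0}-\pi(h_{L_0})|\big)\le CN^{-1/10}\pi(\bar h)$. The expectation in the statement equals $\frac12\int_{\mathcal R}\Upsilon\,|h_{L_0}-\pi(h_{L_0})|$. It is at most $CN^{-1/10}\int\Upsilon\bar h\le CN^{-1/10}$.
\end{proof}

\section{IV. General Covariance}

\subsection{A. Proof of Theorem~\ref{thm:law}}

We may assume that $v$ is smaller than a constant of our choice. For $E\in\mathcal B$ put $\zeta(E)=E+\omega(E)$. Since $\av{V(E)}=1$, we have $|\omega(E)|\le1$, and a fraction at least $\kappa^2/2$ of the mean spectrum of $\Lambda$ lies within $\sqrt2$ of $\zeta(E)$. As $\EE\av{\Lambda^2}\le K$, it follows that $\mathcal B\subset[-C,C]$ and that $\zeta(E)\in\mathcal K=\{|\zeta|\le C,\ \im\zeta\ge\kappa\}$. Define
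\[
\delta(\Lambda)=\sup_{\zeta\in\mathcal K}\big|\av{(\Lambda-\zeta)^{-1}}-g(\zeta)\big| .
\]
This function is $CN^{-1/2}$-Lipschitz in the Frobenius norm. The Poincar\'e inequality with Cauchy's integral formula, and then Gaussian concentration, give
\begin{equation}\label{eq:delta}
\EE\delta^2\le Cv^2/N,\qquad\PP(\delta>c_0)\le e^{-cN/v^2}
\end{equation}
for any fixed $c_0>0$. By Lemma~\ref{lem:stab} we can choose $c_0$ so that, if $\delta(\Lambda)\le2c_0$, then $\Lambda-E$ is regular with $b_0=\kappa/2$ for all $E\in\mathcal B$, and its parameter is $\omega(E)+O(\delta)$.

\emph{Step 1 (changing the law of $\Lambda$).} Suppose $\delta(\Lambda)\le c_0$ and $E\in\mathcal B$. Then every $\Lambda'$ satisfies
\[
\TV(\pi_{\Lambda-E},\pi_{\Lambda'-E})\le C\|\Lambda-\Lambda'\|_F .
\]
Indeed, if $\|\Lambda-\Lambda'\|_F\le1$, Lemma~\ref{lem:deriv} applies along the whole segment, and otherwise the bound is trivial. Let $\mu$ be the law of $\Lambda$ and $\bar\pi_E=\int\pi_{\Lambda-E}\,d\mu$. The matrix $\Lambda$ is an injective affine image of a standard Gaussian vector, with Lipschitz constant at most $v$. So (G1) gives, for every law $\mu'$,
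\begin{equation}\label{eq:T2}
\TV\Big(\int\pi_{\Lambda-E}\,d\mu',\ \bar\pi_E\Big)\le Cv\sqrt{\KL(\mu'|\mu)}+e^{-cN}.
\end{equation}

\emph{Step 2 (the eigenvector is close to $\bar\pi$).} The variable $\av W\sim\mathcal N(0,2/N^2)$ is independent of the traceless part of $W$. Hence the density of $\lambda_j$ given $\Lambda$ is at most $N$. Let $f_j$ be its unconditional density. The event $\{\lambda_j\in\mathcal B,\ f_j(\lambda_j)<1/N\}$ has probability at most $C/N$. If $f_j(E)\ge1/N$, the law $\mu'$ of $\Lambda$ given $\lambda_j=E$ has $d\mu'/d\mu\le N^2$, so $\KL(\mu'|\mu)\le2\log N$. Apply Proposition~\ref{prop:goe} with $r=1$ conditionally on $\Lambda$, and then \eqref{eq:T2}. This gives
\begin{equation}\label{eq:bar}
\EE\Big[\mathbf 1_{\lambda_j\in\mathcal B}\,\TV\big(\law(u_j\mid\lambda_j),\bar\pi_{\lambda_j}\big)\Big]\le C\big(N^{-1/10}+v\sqrt{\log N}\big).
\end{equation}

\emph{Step 3 ($\nu_E$ is close to $\bar\pi_E$).} The density of $(H-E)\psi$ at the origin is proportional to $\EE\Phi_{\Lambda-E}(\psi)$. Therefore $\nu_E=\int\pi_{\Lambda-E}\,d\mu'$, where now $d\mu'=Z\,d\mu/\EE Z$ and $Z=Z(\Lambda-E)$. The logarithmic Sobolev inequality and Lemma~\ref{lem:deriv} give
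\[
\KL(\mu'|\mu)\le Cw^2+\frac{v^2}{\EE Z}\,\EE\big[Z\,\|\nabla\log Z\|_F^2\,;\ \delta>c_0\big].
\]
For every $X$ we have $\Phi_X\le e^{-N|X\psi|^2/4}$ and $\|\nabla_X\log\Phi_X\|_F\le\frac32N|X\psi|$. By Cauchy--Schwarz, $Z\|\nabla\log Z\|_F^2\le CN$. Jensen's inequality gives $\EE Z\ge\exp(-\frac12\EE\trc(\Lambda-E)^2)\ge e^{-CN}$. For small $v$, \eqref{eq:delta} now yields $\KL(\mu'|\mu)\le Cw^2+1$. The theorem follows from \eqref{eq:T2} and \eqref{eq:bar}. \hfill$\square$

\subsection{B. Gaussian Vectors with a Random Covariance}

Given $\Lambda$, the comparison vector of Section III has covariance close to $|\Lambda-\zeta|^{-2}$. A $k\times k$ block of this matrix fluctuates by up to $vk$ in Frobenius norm, so (G3) alone would reach only $k=o(\sqrt N)$. Averaging over $\Lambda$ squares this error.

\begin{lemma}[Gaussian mixtures]\label{lem:mix}
Let $\mathsf V$ be a random symmetric $k\times k$ matrix with $c\le\mathsf V\le C$. Suppose it is a function of a standard Gaussian vector, $v$-Lipschitz in the Frobenius norm. Then
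\[
\KL\big(\EE\,\mathcal N(0,\mathsf V)\ \big|\ \mathcal N(0,\EE\mathsf V)\big)\le C'v^4k^2,
\]
where $C'$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
After a linear change of variables $\EE\mathsf V=1$. Define $t_0>0$ by $1-e^{-2t_0}=c/2$, and put $\mathsf V'=e^{2t_0}(\mathsf V-c/2)$. This matrix has mean $1$ and satisfies the same hypotheses with other constants. Given $\mathsf V'$, let $x\sim\mathcal N(0,\mathsf V')$, and put $\tau(x)=\EE[\mathsf V'\mid x]$.

By (G1), $\|\tau(x)-1\|_F^2$ is at most $Cv^2$ times the relative entropy of the conditional law, given $x$, of the underlying Gaussian vector. The mean of this entropy is a mutual information, which is at most
\[
\EE\,\KL\big(\mathcal N(0,\mathsf V')\,|\,\mathcal N(0,1)\big)\le C\,\EE\|\mathsf V'-1\|_F^2\le Cv^2k^2
\]
by the Poincar\'e inequality. Thus $\EE\|\tau(x)-1\|_F^2\le Cv^4k^2$.

We now argue as in \cite{LNP}. Let $x_t=e^{-t}x+\beta_t\xi$, with $\beta_t^2=1-e^{-2t}$ and $\xi$ an independent standard Gaussian vector. The mixture in the statement is the law of $x_{t_0}$. For a test function $\phi$, Gaussian integration by parts gives
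\[
\EE[x_t\phi(x_t)-\nabla\phi(x_t)]=e^{-2t}\,\EE[(\tau(x)-1)\nabla\phi(x_t)]=\frac{e^{-2t}}{\beta_t}\,\EE[(\tau(x)-1)\xi\,\phi(x_t)].
\]
So the logarithmic gradient of the density of $x_t$, relative to the standard Gaussian law, is $e^{-2t}\beta_t^{-1}\EE[(\tau(x)-1)\xi\mid x_t]$. The relative Fisher information of $x_t$ is therefore at most $e^{-4t}\beta_t^{-2}\,\EE\|\tau(x)-1\|_F^2$. By de Bruijn's identity, its integral over $t\ge t_0$ is the required relative entropy.
\end{proof}

\subsection{C. Proof of Theorem~\ref{thm:wave}}

Now $\EE\av{H^2}\le C$, so subsection A applies, and $\EE\delta^2\le C/N^2$. A net argument gives $\|\Lambda\|\le C$ outside an event of probability $e^{-N}$. Choose $c_1>0$ so small that $F_\zeta(x)=\max(|x-\zeta|^{-2},c_1)$ satisfies $F_\zeta(\Lambda)=|\Lambda-\zeta|^{-2}$ whenever $\|\Lambda\|\le C$ and $\zeta\in\mathcal K$. The matrix $F_\zeta(\Lambda)$ lies between $c_1$ and $C$. It is a $C$-Lipschitz function of $\Lambda$ in the Frobenius norm, and $\EE F_{\zeta(E)}(\Lambda)=V(E)+O(e^{-N})$. In particular $c\le V(E)\le C$.

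\emph{Part (a).} Fix a $1/N$-net of $\mathcal K$ with $O(N^2)$ points. On $\mathcal A$, let $\zeta_\ell$ be a net point nearest to $\zeta(\lambda_{j_\ell})$. Condition on $\Lambda$ with $\|\Lambda\|\le C$ and $\delta\le c_0$, and put $G=(\Lambda-\zeta_\ell)^{-1}$.

By Proposition~\ref{prop:goe} and Lemma~\ref{lem:marg}, the law of $\sqrt N\,\Pi u_{j_\ell}$ given $\mathcal F_\ell$ is within $C(\sqrt{k/N}+N^{-1/10})$, in mean, of a centered Gaussian law. Its covariance is $\Pi(\im G_{\mathcal U})\Pi^T/\im\zeta_\ell$, up to $O(\delta+1/N)$ in operator norm. Here $G_{\mathcal U}$ denotes the resolvent of $\Lambda_{\mathcal U}$ at $\zeta_\ell$, extended by zero. If $U$ has the columns $u_{j_m}$, $m\ne\ell$, then
\[
G_{\mathcal U}=G-GU(U^TGU)^{-1}U^TG,\qquad\im(U^TGU)\ge c .
\]
Hence $\|\Pi(G_{\mathcal U}-G)\Pi^T\|_F\le C\sum_{m\ne\ell}|\Pi Gu_{j_m}|^2$. The matrix $G$ is $\mathcal F_m$-measurable. So Proposition~\ref{prop:goe} and the first claim of Lemma~\ref{lem:marg}, applied to the label $m$, give
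\[
\EE\big[\mathbf 1_{\mathcal A}\min(1,|\Pi Gu_{j_m}|^2)\ \big|\ \Lambda\big]\le C(k/N+N^{-1/10}).
\]
By (G3), the law of $y_\ell$ given $\Lambda$ and $\mathcal F_\ell$ is therefore within $C(\sqrt{k/N}+N^{-1/10})$, in mean on $\mathcal A$, of $\mathcal N(0,\mathsf V_{\zeta_\ell}(\Lambda))$. Here, for fixed $\zeta$,
\[
\mathsf V_\zeta(\Lambda)=\bar F_\zeta^{-1/2}\,\Pi F_\zeta(\Lambda)\Pi^T\,\bar F_\zeta^{-1/2},\qquad\bar F_\zeta=\Pi\,\EE F_\zeta(\Lambda)\,\Pi^T .
\]
This law does not depend on the other eigenvectors. We can thus replace $y_r,\dots,y_1$ one at a time. The result is a vector that, given $\Lambda$ and the eigenvalues, is centered Gaussian with covariance $\mathsf V=\bigoplus_\ell\mathsf V_{\zeta_\ell}(\Lambda)$.

The variable $(\zeta_1,\dots,\zeta_r)$, with one extra value for $\mathcal A^c$, takes $O(N^{2r})$ values. The conditional law of $\Lambda$ given this variable therefore has relative entropy at most $C\log N$ on average. By (G1) and (G3), we may replace that law by $\mu$ at a cost $Cv\sqrt{\log N}$. For fixed net points $\EE\mathsf V=1$. Lemma~\ref{lem:mix} and Pinsker's inequality show that the resulting mixture is within $Cv^2k\le Ck/N$ of the standard Gaussian law. This proves (a).

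\emph{Part (b).} By \eqref{eq:bar} it suffices to show that $\bar\pi_E(\mathcal E_N(E))\to0$ uniformly on $\mathcal B$. Let $\mathcal C$ be the cone over $\mathcal E_N(E)$, and $\mathsf m=\EE\,\mathcal N(0,F_{\zeta(E)}(\Lambda))$. Lemma~\ref{lem:Lp} and H\"older's inequality give
\[
\bar\pi_E(\mathcal E_N(E))\le C\,\mathsf m(\mathcal C)^{1-1/p}+o(1),
\]
where we used (G3) and $\sqrt N\,\EE\delta\to0$ to replace the parameter of $\Lambda-E$ by $\omega(E)$. Let $\mathsf m_0=\mathcal N(0,\EE F_{\zeta(E)}(\Lambda))$. By assumption and (G3), $\mathsf m_0(\mathcal C)\to0$. Lemma~\ref{lem:mix} with $k=N$ gives $\KL(\mathsf m|\mathsf m_0)\le C$. Hence $\mathsf m(\mathcal C)\le(C+\log2)/\log(1/\mathsf m_0(\mathcal C))\to0$. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
By part (b) it suffices to prove the three estimates for $x/|x|$, where $x\sim\mathcal N(0,V)$, uniformly over $c\le V\le C$ with $\av V=1$. The first follows from \eqref{eq:quad}, whose proof applies to $D=V^{1/2}$. The second follows from $|x|^2=N+O_\PP(\sqrt N)$ and $\var\sum_ix_i^4\le CN$.

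For the third, the correlations $r_{ii'}$ of $x$ satisfy $\sum_{i'}r_{ii'}^2\le C$, and $|r_{ii'}|\le1-c$ for $i\ne i'$. Let $t^2=2\log N-\log\log N+O(1)$. By the normal comparison lemma \cite[Theorem 11.1.2]{LLR}, the probability that $\max_ix_i^2/V_{ii}\le t^2$ differs from its value for independent components by at most
\[
C\sum_{i\ne i'}|r_{ii'}|\,e^{-t^2/(1+|r_{ii'}|)} .
\]
Pairs with $|r_{ii'}|\le1/\log N$ contribute $O(N^{-1/2}\log N)$. There are $O(N\log^2N)$ other pairs, and each contributes $O(N^{-1-c})$. The sum tends to zero, and for independent components the estimate is classical.
\end{proof}

\section{V. Temporally Correlated Rows}

\subsection{A. Verification of the Hypotheses}

\begin{definition}[Row-independent ensemble \cite{HK}]
Let $\eta_1(\cdot),\dots,\eta_N(\cdot)$ be independent centered stationary Gaussian sequences with covariance $d_t=\rho^{|t|}$, $|\rho|<1$, or $d_t=(1+|t|)^{-\gamma}$, $\gamma>0$. The parameter is fixed. Put $S_{ij}=S_{ji}=\eta_i(j)/\sqrt N$ for $i\le j$.
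\end{definition}

\begin{proposition}\label{prop:rows}
There is $\sigma>0$, depending only on $\rho$ or $\gamma$, such that $H=S/\sigma$ is full. It satisfies
\[
\EE\av{H^2}=\sigma^{-2},\qquad v^2\le\frac CN\sum_{t=0}^{N-1}|d_t|,\qquad w^2\le C\log^2N .
\]
\end{proposition}

\begin{proof}
Let $\Sigma=(d_{i-j})_{i,j\le N}$. For symmetric $B$ let $B_+$ be its upper triangular part with the diagonal halved. Then
\[
\var\trc(BS)=\frac4N\trc(B_+\Sigma B_+^T),\qquad\tfrac14\|B\|_F^2\le\|B_+\|_F^2\le\tfrac12\|B\|_F^2 .
\]
In the AR(1) case $\Sigma\ge f_*:=(1-|\rho|)/(1+|\rho|)$. As observed in \cite{HK}, the power law is a mixture of the covariances $e^{-s|t|}$ with $s$ Gamma distributed. It therefore satisfies $\Sigma\ge f_*:=\EE\tanh(s/2)>0$. In both cases $\sigma^2=f_*/2$ makes $H$ full.

The bound on $v$ follows from $\|\Sigma\|\le2\sum_{t<N}|d_t|$. Triangular truncation satisfies $\|B_+\|\le C\|B\|\log N$ \cite{KP}. With $\trc\Sigma=N$, this gives the bound on $w$.
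\end{proof}

In particular Assumption (F), left unverified in \cite{HK}, holds for both families.

\subsection{B. Eigenvectors for Short and Long Memory}

The matrix $\Gamma(\psi)=N\operatorname{Cov}(S\psi)$ is read off from the definition. For $i<j$,
\[
\Gamma_{ii}=\sum_{m<i}\psi_m^2+\sum_{m,m'\ge i}d_{m-m'}\psi_m\psi_{m'},\qquad
\Gamma_{ij}=d_{j-i}\sum_{m<i}\psi_m^2+\psi_i\sum_{m\ge i}d_{m-j}\psi_m .
\]
Below, $\lambda_j$, $\mathcal B$ and $V$ refer to $H=S/\sigma$, and $j=j_N$ is arbitrary.

\begin{theorem}[Eigenvectors of the row-independent ensembles]\label{thm:rows}
\leavevmode
\begin{enumerate}
\item[(a)] Let $|\rho|<1$ or $\gamma>0$. On the event $\lambda_j\in\mathcal B$, the law of $u_j$ given its eigenvalue $E=\sigma\lambda_j$ of $S$ is within $O(N^{-c})$, in mean total variation, of the probability measure proportional to
\[
\det\Gamma(\psi)^{-1/2}\exp\Big(-\frac{NE^2}2\,\psi^T\Gamma(\psi)^{-1}\psi\Big)\,d\psi .
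\]
\item[(b)] For $|\rho|<1$ and for $\gamma>1$, all conclusions of Theorem~\ref{thm:wave} and Corollary~\ref{cor:obs} hold.
\item[(c)] Let $0<\gamma\le1$. On $\lambda_j\in\mathcal B$, outside an event of probability $o(1)$,
\[
\max_i|u_j(i)|\le C\sqrt{\frac{\log N}N},\qquad N\sum_iu_j(i)^4=\frac3N\sum_iV_{ii}(\lambda_j)^2+o(1).
\]
Moreover, Theorem~\ref{thm:wave}(a) holds with $r=1$ and error $o(1)$ when $\Pi$ selects $k\le N^{\gamma/5}$ coordinates.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rows}, $v^2\le C/N$ for summable covariances, and $v^2\le CN^{-\gamma}\log N$ for $\gamma\le1$. The measure \eqref{eq:nu} is unchanged when the matrix and the energy are rescaled together. Parts (a) and (b) follow from Theorems~\ref{thm:law} and~\ref{thm:wave}.

For (c), by \eqref{eq:bar} we may fix $E\in\mathcal B$, draw $\Lambda$ from $\mu$, and draw $\psi$ from $\pi_{\Lambda-E}$. Work on the event $\delta\le c_0$, and let $D$ belong to $\Lambda-E$. By \eqref{eq:delta} and the Poincar\'e inequality, each entry of $D^2-V(E)$ has $L^2$ norm at most $Cv$ on this event. Since $\|D\|\le C$, the vector $D\xi/|D\xi|$ satisfies the two displayed estimates with probability tending to one. Lemma~\ref{lem:Lp} transfers them to $\psi$.

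Finally, operator convexity of the inverse gives
\[
\big(\Pi V(E)\Pi^T\big)^{-1}\le\Pi\,\EE|\Lambda-\zeta(E)|^2\,\Pi^T .
\]
The right side has trace at most $Ck$, because $\EE(S^2)_{ii}=1$. By Lemma~\ref{lem:marg} and (G3), the law of $\sqrt N\,\Pi\psi$ is within $C(\sqrt{k/N}+vk^2)=o(1)$ of $\mathcal N(0,\Pi V(E)\Pi^T)$.
\end{proof}

\section{VI. Concluding Remarks}

For a full Gaussian matrix with bounded $\EE\av{H^2}$ and $v(w+\sqrt{\log N})\to0$, a bulk eigenvector follows the explicit law \eqref{eq:nu}. If the mean is bounded and $v^2=O(1/N)$, no test based on $o(N)$ components distinguishes it from a Gaussian wave. Table~\ref{tab:sum} summarizes the consequences for temporally correlated rows. One formula describes the bulk eigenvectors on both sides of the thresholds $\gamma=1/2$ and $\gamma=1$, and they do not localize at either.

\begin{table}[htbp]
\centering
\caption{Results for bulk eigenvectors of the row-independent ensembles (Theorem~\ref{thm:rows}).}
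\label{tab:sum}
\begin{tabular}{lccc}
\hline\hline
 & $0<\gamma\le1$ & $\gamma>1$ & $|\rho|<1$\\
\hline
Explicit law in total variation & proved & proved & proved\\
Largest component $O(\sqrt{\log N/N})$ & proved & proved & proved\\
Number of jointly Gaussian coordinates & at least $N^{\gamma/5}$ & any $o(N)$ & any $o(N)$\\
Contiguity to the Gaussian wave & open & proved & proved\\
\hline\hline
\end{tabular}
\end{table}

We have not reached the range $o(N)$ for $\gamma\le1$, and we do not expect the exponent $1/10$ to be optimal. The theorems say nothing about the spectral edge, where the simulations of \cite{HK} were made, or about non-Gaussian entries.

\section{Appendix A. The Scalar Self-Consistent Equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $g(\zeta)=\int(x-\zeta)^{-1}\vartheta(dx)$ for a probability measure $\vartheta$, and let $\im\omega\ge b_0$. There are $c,C>0$, depending only on $b_0$, with the following property. If $\im z\ge0$ and $\epsilon:=|g(\omega)-\omega|+|z|\le c$, then $m=g(z+m)$ has exactly one solution in the upper half-plane, and $|m-\omega|\le C\epsilon$.
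\end{lemma}

\begin{proof}
For small $c$,
\[
\operatorname{Re}\big(1-g'(\omega)\big)=1-\frac{\im g(\omega)}{\im\omega}+2\int\Big(\im\frac1{x-\omega}\Big)^2\vartheta(dx)\ge-\frac\epsilon{b_0}+2\big(\im g(\omega)\big)^2\ge b_0^2 .
\]
The derivatives $g'$ and $g''$ are bounded near $\omega$, so Rouch\'e's theorem gives a solution within $C\epsilon$ of $\omega$. The map $m\mapsto g(z+m)$ is a holomorphic self-map of the upper half-plane other than the identity. By the Schwarz lemma it has at most one fixed point.
\end{proof}

\begin{lemma}[Eigenvalues near a regular energy]\label{lem:global}
Let $X$ be regular, $\eta=N^{-1/5}$ and $G=(X+W-\ii\eta)^{-1}$. Then $\PP(\im\av G<b_0/2)\le e^{-cN^{6/5}}$.
\end{lemma}

\begin{proof}
As a function of the standardized entries of $W$, the quantity $\av{BG}$ has Lipschitz constant at most $\sqrt2\|B\|/(N\eta^2)$. Put $\bar m=\EE\av G$ and $M=(X-\ii\eta-\bar m)^{-1}$, so that $\|M\|\le1/\eta$. Integration by parts gives $\EE[WG]=-\EE[\av GG+G^2/N]$, and hence
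\[
\bar m-\av M=\EE\big[(\av G-\bar m)\av{MG}\big]+N^{-1}\EE\av{MG^2}=O(N^{-2}\eta^{-5}+N^{-1}\eta^{-3})=O(N^{-2/5}).
\]
Thus $m=\av M$ solves $m=\av{(X-z-m)^{-1}}$ at $z=\ii\eta+\bar m-\av M$. This point has $\im z>0$ and $|z|\le2\eta$. Lemma~\ref{lem:stab} gives $\bar m=\omega+O(\eta)$. Gaussian concentration completes the proof, since $N^2\eta^4=N^{6/5}$.
\end{proof}

\section{Appendix B. The Bulk and the Matrix Dyson Equation}

This appendix proves Remark~\ref{rem:bulk}.

Suppose $v\to0$ and $\EE\av{H^2}\le K$. Put $\varrho(E)=\im\omega(E)/\pi$ when $\omega=g(E+\omega)$ has a solution in the upper half-plane, and $\varrho(E)=0$ otherwise. This is the density of the free convolution of the mean spectral distribution of $\Lambda$ with the semicircle law \cite{Biane}. Its second moment is at most $K$, so the set $\{\pi\varrho<2\kappa\}$ has mass $O(\kappa^{2/3})$. By Lemma~\ref{lem:stab}, $\mathcal B$ contains a neighborhood of fixed width of the complementary set. By \eqref{eq:delta} and Pastur's theorem \cite{Pastur}, applied along subsequences, the difference between $\varrho(E)\,dE$ and the mean spectral distribution of $H$ tends weakly to zero. This proves the first statement.

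For the second, let $\mathcal S_H[B]=\EE[(H-A)B(H-A)]$, and define $\mathcal S_\Lambda$ likewise. The MDE is $M^{-1}=A-E-\mathcal S_H[M]$, with $\im M\ge0$. Since $\mathcal S_H[M]=\mathcal S_\Lambda[M]+\av M+M^T/N$, it can be written as
\[
M^{-1}=A-\mathsf Z-\mathcal S_\Lambda[M],\qquad\mathsf Z=E+\av M+M^T/N .
\]
If $\im\av M\ge2\kappa$, then $\im\mathsf Z\ge2\kappa$ and $\|M\|\le1/(2\kappa)$. For a given $\mathsf Z$ with $\im\mathsf Z>0$, this equation has a unique solution with positive imaginary part \cite{HRS}, namely the matrix Stieltjes transform of the free model of $\Lambda$. By \cite[Theorem 2.8]{BBvH}, that solution satisfies
\[
\|M-\EE(\Lambda-\mathsf Z)^{-1}\|\le Cv^2\,\|\mathcal S_\Lambda[1]\|\,\|(\im\mathsf Z)^{-5}\| .
\]
Since $\|\mathcal S_\Lambda[1]\|\le Nv^2\le K$, we obtain $M=\EE(\Lambda-E-\av M)^{-1}+O(1/N)$. Taking the trace and using Lemma~\ref{lem:stab} shows that $E\in\mathcal B$ and $\omega(E)=\av M+O(1/N)$. Taking the imaginary part gives $\im M=\av{\im M}\,V(E)+O(1/N)$.

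\end{document}
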